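# The Optimal Sample Size for Learning with Noise-Tolerant Occam Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara [Sak90] showed that a concept class is polynomially learnable under classification noise if it has a *noise-tolerant Occam algorithm*, which fits $m$ noisy examples by a hypothesis of size $p(n)m^\alpha$. We determine how many examples this implication requires. For noise rates at most $\eta_b$, we give a polynomial-time learner that reaches error $\epsilon$ with probability $1-\delta$ from

$$O\left((\epsilon+\eta_b)^{\frac{\alpha}{1-\alpha}}\left(\frac{p(n)}{\epsilon(1-2\eta_b)^2}\right)^{\frac1{1-\alpha}}+\frac{\ln(1/\delta)}{\epsilon(1-2\eta_b)^2}\right)$$

examples. If hypotheses are measured by VC dimension, $p(n)$ is replaced by $p(n)\ln(2+\eta_b/\epsilon)$. For every fixed $0<\alpha<1$, both bounds are optimal up to a constant factor among learners that use the Occam algorithm as a black box and call it subexponentially often. The upper bounds allow the noise rate to vary with the instance. For a constant noise rate they persist, up to logarithmic factors, when the Occam algorithm is guaranteed only on random samples.

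## 1 Introduction

Occam's razor turns data compression into learning: an efficient algorithm that explains $m$ examples by a hypothesis of size $p(n)m^\alpha$, with $\alpha<1$, learns in Valiant's model [Val84, BEHW87]. Sakakibara [Sak90, Sak93] extended this principle to the classification noise of Angluin and Laird [AL88]. In [Sak90], the sample size grows as $\epsilon^{-2/(1-\alpha)}$ when hypotheses are measured by length. When they are measured by VC dimension it grows faster than $\epsilon^{-3/(1-\alpha)}$, and the noise rate must be at most $\epsilon/4$.

Two improvements follow from other work. Sharp analyses of disagreement minimization [Lai88, MN06] lower the exponent to $1/(1-\alpha)$. In the absence of noise, boosting lowers it to $1$ [Sch90, LR22]. It is natural to ask how much of this second gain survives noise.

The main contribution of this paper is an answer that is exact up to constant factors. The excess over $1/\epsilon$ is governed by the *ratio* of the noise rate to the desired error. Noise of rate $O(\epsilon)$ costs only a constant factor. At constant noise rates, no efficient black-box method improves on a single call of the Occam algorithm. We prove matching bounds throughout the range between these cases, and as the noise rate approaches $1/2$.

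For example, take $\alpha=1/2$, constant $\delta$, and hypotheses measured by length. The orders of the sample sizes are as follows.

| Noise bound $\eta_b$ | [Sak90] | From [Lai88, MN06] | This paper (upper and lower bound) |
|---|---|---|---|
| $\epsilon$ | $p^2/\epsilon^4$ | $p^2/\epsilon^2$ | $p^2/\epsilon$ |
| $\sqrt\epsilon$ | $p^2/\epsilon^4$ | $p^2/\epsilon^2$ | $p^2/\epsilon^{3/2}$ |
| $1/4$ | $p^2/\epsilon^4$ | $p^2/\epsilon^2$ | $p^2/\epsilon^2$ |

As an application, we bound the sample size for every class that is polynomially learnable with classification noise.

## 2 Polynomial Learnability with Noise

A *concept* is a subset of an instance space $X$, identified with its indicator function. Let $H_n$ be the concepts of size at most $n$ in a class $H$. An *example* $(x,y)$ of a target $c\in H_n$ is obtained by drawing $x$ from an unknown distribution $P$ and reversing the label $c(x)$ with probability $\eta(x)\le\eta_b<1/2$. Examples are independent. We speak of *classification noise* when $\eta(x)$ is a constant $\eta$, and of *bounded noise* in general.

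The *error* of $h$ is $P(h\triangle c)$. Its number of disagreements with a sample $S$ is $\operatorname{dis}(h,S)$. A learner receives $n$, $\eta_b$ and $\epsilon,\delta\le1/2$, and must reach error at most $\epsilon$ with probability at least $1-\delta$. Polynomial learnability requires sample size polynomial in $n$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta_b)$, and time polynomial in the length of the sample.

We assume polynomial-time evaluation of hypotheses and the usual measurability conditions. Our learners are randomized. As is usual in boosting, and unlike in [Sak90], they output combinations of hypotheses that need not belong to $H$.

We treat two measures of complexity together.

- In the *length-based* case, the complexity of a class $G$ is $\log_2|G|$, and we put $\Lambda(u)=1$.
- In the *dimension-based* case, it is the VC dimension of $G$, and we put $\Lambda(u)=1+\ln u$.

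The first measure bounds the second. We use three standard facts, in which $C$ is an absolute constant.

**Fact 1** (Chernoff and union bounds for length; [LLS01] for dimension). Let a class of events have complexity at most $d\ge1$. Let $\lambda,\nu\in(0,1]$ and $t\ge1$. On at least $C(d\Lambda(1/\nu)+t)/(\lambda^2\nu)$ independent points, with probability at least $1-e^{-t}$, the frequency of every event $F$ in the class is within $\lambda(\Pr F+\nu)$ of $\Pr F$.

**Fact 2** (see [BBL05, Section 3]). Let $\mathcal D$ have VC dimension at most $d$, and let $\phi(v)=\max(v-1/4,0)$. For independent $x_1,\dots,x_k$ from one distribution, with probability at least $1-e^{-t}$, every $f$ in the convex hull $\operatorname{conv}\mathcal D$ satisfies

$$\mathbb E\,\phi(f)\le\frac1k\sum_i\phi(f(x_i))+C\sqrt{(d+t)/k}.$$

**Fact 3** [Zin03]. Consider $I$ rounds of linear payoffs of norm at most $B$, on a closed convex set of diameter at most $\Delta$. Projected gradient ascent with step $\Delta/(B\sqrt I)$ has average payoff at least that of any fixed point of the set, minus $\Delta B/\sqrt I$.

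## 3 Noise-Tolerant Occam Algorithms

**Definition.** Fix $p=p(n)\ge1$ and $0\le\alpha<1$.

> A *noise-tolerant Occam algorithm* for $H$ is a polynomial-time algorithm $A$ that, given $n$ and a sample $S$ of size $m$, produces a hypothesis $h$ such that
>
> 1. $\operatorname{dis}(h,S)\le\operatorname{dis}(c,S)$ for every $c\in H_n$, and
> 2. $h$ belongs to a class $G_m$, depending only on $n$ and $m$, of complexity at most $pm^\alpha$.

In [Sak90] the first condition has the form $\operatorname{dis}(h,S)\le\tau m$, for a threshold $\tau$ computed from $\epsilon$ and $\eta_b$. The proofs there invoke it whenever the target meets the threshold, and the time and complexity bounds do not depend on $\tau$. Read in this way, the two forms are equivalent. Condition 1 meets every threshold that the target meets. Conversely, try $\tau=(j+1/4)/m$ for all integers $0\le j<m/2$, and keep the best of the outputs and the two constant hypotheses. This changes $p$ by a constant factor.

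One can also read the guarantee as applying only to random samples. We call $A$ an *average-case* Occam algorithm if condition 1 is required only for the target, and only with probability $3/4$ over a sample with classification noise, for every distribution and every rate below $1/2$. Theorem 3 covers this reading.

Throughout, we put

$$\beta=\frac1{1-\alpha},\qquad \gamma=1-2\eta_b,\qquad z=1+\frac{\eta_b}\epsilon.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$.

**Learning by one call.** The leading terms in [Sak90] are $(p/(\epsilon^2\gamma^2))^\beta$ for length and, when $\eta_b\le\epsilon/4$, $(p\epsilon^{-3}\ln(1/\epsilon))^\beta$ for dimension. The following sharper estimate is known in substance [Lai88, MN06]. We prove the form we need. For a sufficiently large $C_0=C_0(\alpha)$, let

$$m_1(\nu,\gamma',t)=\left\lceil C_0\left(\frac{p\Lambda(1/\nu)}{\nu\gamma'^2}\right)^\beta+\frac{C_0t}{\nu\gamma'^2}\right\rceil.$$

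**Lemma 1.** *Let $\nu\in(0,1]$ and $t\ge1$. Let $T$ consist of $M\ge m_1(\nu,\gamma',t)$ examples, with instance distribution $Q$ and noise at most $(1-\gamma')/2$. Fix a class $G$ of complexity at most $d=p(2M)^\alpha$. With probability at least $1-2e^{-t}$, every $h\in G$ satisfies*

$$\operatorname{dis}(h,T)-\operatorname{dis}(c,T)\ge\frac{\gamma'M}{2}\big(Q(h\triangle c)-\nu\big).\tag{1}$$

*In particular, $A(T)$ has error at most $\nu$ with this probability.*

*Proof.* The choice of $M$ gives

$$\nu\gamma'^2M\ge\tfrac14C_0^{1-\alpha}\big(d\Lambda(1/\nu)+t\big).\tag{2}$$

Put $u=Q(h\triangle c)$. The events $\{h(x)\ne c(x),\,y=c(x)\}$ and $\{h(x)\ne c(x),\,y\ne c(x)\}$ have probabilities with sum $u$ and difference at least $\gamma'u$. Apply Fact 1 to both families of events with $\lambda=\gamma'/4$. The difference of the frequencies is within $\gamma'(u+2\nu)/4$ of its mean, which gives (1). □

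**Learning by many calls.** Without noise, $A$ is a weak learner on $O(p^\beta)$ examples. The optimal booster of Larsen and Ritzert [LR22] then needs $O((p^\beta+\ln(1/\delta))/\epsilon)$ examples. The noise-tolerant boosters of [KS05, LS05] give polynomial bounds, but those works do not determine the optimal sample size. The agnostic booster of [CHP26] is nearly sample-optimal, but its number of calls is exponential in the weak learner's sample size. Our question concerns polynomially many calls.

## 4 The Optimal Sample Size

Define

$$m_0=\frac{z^{\beta-1}}{\epsilon}\left(\frac{p\Lambda(z)}{\gamma^2}\right)^\beta=(\epsilon+\eta_b)^{\beta-1}\left(\frac{p\Lambda(z)}{\epsilon\gamma^2}\right)^\beta.$$

### The upper bound

**Theorem 1.** *If $H$ has a length-based or dimension-based noise-tolerant Occam algorithm, then $H$ is learnable in polynomial time under bounded noise from*

$$O\left(m_0+\frac{\ln(1/\delta)}{\epsilon\gamma^2}\right)$$

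*examples.*

In the range $\eta_b\le\epsilon/4$ of [Sak90, Theorem 2], this is $O((p^\beta+\ln(1/\delta))/\epsilon)$.

The learner repeatedly halves the error of a hypothesis $g$. It finds a small region containing most mistakes of $g$, and learns afresh inside that region. To find the region, we filter examples by their agreement with $g$, an idea from [Sch90]. We then include one fixed filtered sample in every call of $A$. This forces every answer to detect most mistakes of $g$. Smooth boosting [Ser03] on unlabeled instances removes the false detections.

To avoid logarithmic losses we use a variant of Hanneke's overlapping subsamples [Han16], which were applied to voting classifiers in [LR22]. Our variant is one-sided and permits exceptions.

**Lemma 2.** *Let $\mathcal D$ have VC dimension at most $d$, and let $K\ge1$. For $1\le j\le J$ and $i\in\{0,1\}$, let $U_{j,i}$ be independent blocks of $2^j$ instances from $P$. For $\sigma\in\{0,1\}^J$, let $U_\sigma$ be the concatenation of the blocks $U_{j,\sigma_j}$. Suppose that $f_\sigma\in\operatorname{conv}\mathcal D$ is determined by $\sigma$ and $U_\sigma$, and exceeds $1/4$ on at most $K$ entries of $U_\sigma$. Then for each $t\ge0$, with probability at least $1-e^{-t}$, the average $f$ of the $f_\sigma$ satisfies*

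$$P(f>3/4)\le C_1(K+d+t)/2^J,$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* We use induction on $J$, the case $J=0$ being trivial. Put $s=K+d+t$ and $k=2^J$. Let $f^i$ be the average over those $\sigma$ with $\sigma_J=i$. Put $R_i=\{f^i>3/4\}$ and $u_i=P(R_i)$.

Condition on $U_{J,i}$ and apply the induction hypothesis with $t+2$. Except with probability $e^{-t-2}$,

$$u_i\le6C_1s/k.$$

Next, condition instead on all blocks except $U_{J,1-i}$. This fixes $R_i$. By convexity, the sum of $\phi(f^{1-i})$ over $U_{J,1-i}$ is always at most $K$. We claim that, for an absolute constant $C'$ and except with probability $e^{-t-2}$,

$$\mathbb E\big[1_{R_i}\phi(f^{1-i})\big]\le 2K/k+C'\sqrt{u_is/k}.$$

If $u_ik\le8(t+3)$, the left side is at most $u_i\le\sqrt{24u_is/k}$. Otherwise at least $u_ik/2$ entries of $U_{J,1-i}$ fall in $R_i$, except with probability $e^{-t-3}$. Given their number, they are independent draws from $P(\cdot\mid R_i)$. Applying Fact 2 with $t+3$ and multiplying by $u_i$ proves the claim.

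If $f(x)>3/4$, then for some $i$ we have $x\in R_i$ and $f^{1-i}(x)>1/2$. Hence, except with probability $4e^{-t-2}\le e^{-t}$,

$$P(f>3/4)\le4\sum_i\mathbb E\big[1_{R_i}\phi(f^{1-i})\big]\le8\big(2+C'\sqrt{6C_1}\big)s/k.$$

This is at most $C_1s/k$ when $C_1$ is large enough. □

We now describe the halving step. Suppose that $\eta_b\le1/16$, that $g$ has error at most $r\le1/16$, and that $t\ge1$. Set

$$\kappa=r+\eta_b,\quad \nu=\frac r{4000\kappa},\quad M=m_1(\nu,\tfrac12,t),\quad \ell=\lceil8\nu M\rceil,\quad K=512\ell.$$

Choose $J$ with $\ell/r\le2^J<2\ell/r$. Put $C_2=514C_1$ and $M'=m_1(1/(4C_2),1/2,t)$.

> **Algorithm B**
>
> 1. Draw $\lceil M/\kappa\rceil$ examples. Keep each one with $y\ne g(x)$, and keep each other one with probability $4\kappa$. Let $T$ be the first $M$ kept; if there are too few, output $g$. For a sequence $W$ of $\ell$ instances, define $D(W)=h\triangle g$, where $h$ is the output of $A$ on $T$ followed by $W$ labeled by $g$.
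> 2. Draw fresh blocks as in Lemma 2, ignoring their labels. Compute each $f_\sigma=\mathrm{Fit}(U_\sigma)$, using independent coins. Let $f$ be their average and $R=\{f>3/4\}$.
> 3. Draw $\lceil8M'/r\rceil$ fresh examples. Run $A$ on the first $M'$ whose instances lie in $R$, obtaining $h'$; if there are too few, let $h'=g$. Output $h'$ on $R$ and $g$ elsewhere.

The procedure $\mathrm{Fit}(U)$ is as follows. Let $k$ be the number of entries of $U$. If $k<K$, return the indicator of $D(W)$, where $W$ repeats the first entry.

Otherwise run $256k^2$ rounds of projected gradient ascent, with step $1/(8k^2)$, over the probability vectors on these entries whose weights are all at most $1/K$. In a round with current vector $w$, repeatedly draw $W\sim w^\ell$ until $w(D(W))\le1/8$. Use $w'\mapsto w'(D(W))$ as that round's payoff. At the end, return the average of the indicators of the accepted sets $D(W)$. If any round needs more than $3J+10+\lceil2t\rceil$ draws, give up and return $0$.

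**Lemma 3.** *With probability at least $1-9e^{-t}$, Algorithm B produces a hypothesis of error at most $r/2$. With $z_r=1+\eta_b/r$, it uses*

$$O\left(\frac{z_r^{\beta-1}(p\Lambda(z_r))^\beta+t}{r}\right)$$

*examples.*

*Proof.* Let $E=g\triangle c$ and $d=p(2M)^\alpha$. By (2), we may assume that $\nu M$ is at least any prescribed constant times $d+t$. In particular, $\ell\le9\nu M\le M$. The class

$$\mathcal D=\{h\triangle g:h\in G_{M+\ell}\}\cup\{\emptyset\}$$

has VC dimension at most $d+1$.

*The filtered sample.* An example is kept with probability between $4\kappa$ and $5\kappa$. Thus Step 1 obtains $T$, except with probability $e^{-t}$.

For $x\notin E$, a wrong label occurs and is kept with probability at most $\kappa$. A correct label occurs and is kept with probability at least $3\kappa$. For $x\in E$, these probabilities are at most $1/16$ and at least $15/16$. The kept examples therefore have noise at most $1/4$. Their instance distribution $Q$ satisfies

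$$Q(F)\ge P(F)/(6\kappa)\qquad\text{for every }F\subseteq E.$$

Except with probability $2e^{-t}$, inequality (1) holds with $\gamma'=1/2$ for all of $G_{M+\ell}$. Consider any $W$, with answer $h$ and $D=D(W)$. Counting entries with multiplicity, condition 1 and (1) give

$$\frac M4Q(h\triangle c)+|W\cap D|\le|W\cap E|+\frac{\nu M}4.$$

Hence $Q(h\triangle c)\le4\ell/M+\nu\le37\nu$. Since $E\setminus D\subseteq h\triangle c$, we obtain, simultaneously for all $W$,

$$P(E\setminus D(W))\le222\kappa\nu\le r/16,\tag{3}$$

$$|W\cap D(W)|\le|W\cap E|+\ell/32.\tag{4}$$

*The region is small.* The output of Fit always exceeds $1/4$ on at most $K$ entries. This is clear if $k<K$ or if Fit gives up. Otherwise Fact 3, with $\Delta=2$ and $B=k$, shows that every admissible vector has average payoff at most $1/8+1/8$. The uniform vector on $K$ offending entries would contradict this.

Condition on $T$ and on the internal coins. By Lemma 2, except with probability $e^{-t}$,

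$$P(R)\le C_1(K+d+1+t)\,r/\ell\le C_2r.$$

*The region contains most mistakes.* The blocks have fewer than $8\ell/r$ entries in total. Except with probability $e^{-t}$, at most $16\ell$ of them lie in $E$. Every admissible vector then has $w(E)\le1/32$.

Apply the dimension form of Fact 1 to $\mathcal D\cup\{E\}$. With probability at least $1/2$, a draw $W\sim w^\ell$ estimates the weight of each of these sets within $1/32$. For such a draw, (4) gives $w(D(W))\le4/32$, so it is accepted. There are at most $2^{3J+10}$ rounds in all. Hence no run of Fit gives up, except with probability $e^{-t}$.

In that case $f$ is a convex combination of indicators of sets satisfying (3). Therefore

$$P(E\setminus R)\le4\,\mathbb E[1_E(1-f)]\le r/4.$$

*The error inside the region.* If $P(R)\le r/4$, this error is at most $r/4$. Otherwise Step 3 finds $M'$ examples, except with probability $e^{-t}$. Lemma 1 then bounds the error inside $R$ by $P(R)/(4C_2)\le r/4$, except with probability $2e^{-t}$.

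The total error is at most $r/2$, and the failure probabilities sum to $9e^{-t}$. The number of examples is $O(M/\kappa+\ell/r+M'/r)$, which is within the stated bound. □

*Proof of Theorem 1.* If $\eta_b>1/16$ or $\epsilon>1/32$, then $1/\epsilon\le32z$, and one call suffices by Lemma 1.

Otherwise choose $j_0$ with $1/32<2^{j_0}\epsilon\le1/16$. One call on $O(p^\beta+\ln(1/\delta))$ examples gives error at most $1/32$, with probability at least $1-\delta/2$. For $j=j_0,\dots,1$, apply Algorithm B with

$$r=2^j\epsilon,\qquad t=j+\ln(18/\delta).$$

These steps fail with total probability less than $\delta/2$, and the final error is at most $\epsilon$. Since $z_r\le z$, their total sample size is of order

$$\sum_{j\ge1}\frac{z^{\beta-1}(p\Lambda(z))^\beta+j+\ln(1/\delta)}{2^j\epsilon}=O\left(m_0+\frac{\ln(1/\delta)}\epsilon\right).$$

The numbers of subsamples, rounds and calls are polynomial in the sample size, and each projection takes polynomial time. Evaluating the output of Algorithm B requires one evaluation of $g$ and polynomially many evaluations of outputs of $A$. The whole procedure therefore runs in polynomial time. □

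### The lower bound

A *black-box learner* may run $A$ on any labeled sequence, and may ask for the entire concept denoted by any string. Each such operation is one *call*. It may know $X$ and $P$, perform unlimited other computation, and output any subset of $X$. It must succeed for every class, encoding and oracle $A$ that satisfy conditions 1 and 2 with the given parameters. The learner of Theorem 1 is of this kind.

**Theorem 2.** *Fix $0<\alpha<1$, let $p$ be sufficiently large in terms of $\alpha$, and let $n=\lfloor p/4\rfloor$. Suppose that $\epsilon\le1/64$, $\delta\le1/8$ and $\epsilon\gamma\ge2^{-p}$. In both the length-based and the dimension-based case, every black-box learner making at most $2^{\alpha p/800}$ calls needs*

$$\Omega\left(m_0+\frac{\ln(1/\delta)}{\epsilon\gamma^2}\right)$$

*examples. This holds even for classification noise of known rate $\eta=\eta_b$.*

We choose a random target and let the oracle answer with decoys that are independent of it. Oracles that conceal a random target appear in the boosting lower bounds of [KS05, KL24]. Here the decoys must fit each query as well as the target does, within a complexity budget that depends on the length of the query. We achieve this by matching their density to that length.

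*Proof.* The second term is the bound of Aslam and Decatur [AD96]. For completeness, take two concepts that differ on one point of mass $2\epsilon$, and let $A$ minimize disagreements over them. The two distributions of an example have Hellinger affinity at least $1-2\epsilon\gamma^2$. Le Cam's inequality gives $2\delta\ge\frac12(1-2\epsilon\gamma^2)^{2m}$, as required.

For the first term, it suffices to rule out $m=\lfloor am_0\rfloor$ examples, for a small constant $a=a(\alpha)>0$. For large $p$ we have $m\ge1$. Write $\Lambda=\Lambda(z)$.

*The target.* Let $P$ be uniform on $N=100(m^2+\lceil1/\epsilon\rceil)$ points. Our assumptions give $\ln N=O(p)$. Put each point in $c$ independently with probability $\pi=4\epsilon$. An example has label $1$ with probability $\theta=\eta+\pi\gamma$, and

$$\epsilon z/2\le\theta\le1/2.$$

Call the sample $S$ *typical* if its instances are distinct and at most $m_+=10\theta m$ of its labels are $1$. This has probability at least $0.89$. Given a typical $S$, the bits $c(x)$ are independent. Their means $q_x$ are

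$$q_x=\begin{cases}\pi&\text{if $x$ is unseen},\\ \pi-\pi(1-\pi)\gamma/(1-\theta)&\text{if $x$ has label }0,\\ q:=\pi+\pi(1-\pi)\gamma/\theta&\text{if $x$ has label }1.\end{cases}$$

Note that $q=\pi(1-\eta)/\theta\le\pi/\theta$.

*The decoy distribution.* Fix a query length $M\ge1$, and put

$$k=pM^\alpha,\qquad b=\Lambda k/200,\qquad \mu=\min(1,m_+/M).$$

Let $\rho=\pi$ if $\eta\ge1/4$, and let $\rho=\pi+q\mu/2$ otherwise. Then $\rho\le9/16$ and $\rho\le\pi/\theta\le8/z$. Let $\mathcal R_M$ be the distribution of a set containing each point independently with probability $\rho$.

We claim that, for every typical $S$ and every family $\mathcal F$ of sets whose membership is determined by at most $M$ fixed points,

$$\mathcal R_M(\mathcal F)\le e^{-b}\quad\Longrightarrow\quad\Pr[c\in\mathcal F\mid S]\le e^{-\alpha b/4}.\tag{5}$$

To prove this, define

$$\psi(u)=u\left(\frac u\rho\right)^\alpha+(1-u)\left(\frac{1-u}{1-\rho}\right)^\alpha-1,$$

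and let $\Sigma$ be the sum of $\psi(q_x)$ over those points. The likelihood ratio on those points has $(1+\alpha)$-th moment $\prod_x(1+\psi(q_x))\le e^\Sigma$ under $\mathcal R_M$. Hölder's inequality gives

$$\Pr[c\in\mathcal F\mid S]^{1+\alpha}\le\mathcal R_M(\mathcal F)^\alpha e^\Sigma.$$

It is therefore enough to show $\Sigma\le\alpha b/2$. The inequality $v^\alpha\le1+\alpha(v-1)$ implies

$$\psi(u)\le\frac{(u-\rho)^2}{\rho(1-\rho)}.$$

Suppose first that $\eta\ge1/4$, so that $\theta\ge1/4$. Unseen points contribute zero, and each seen point contributes at most $16\pi\gamma^2$. Thus

$$\Sigma\le16\pi\gamma^2\min(m,M)\le16\pi\gamma^2m^{1-\alpha}M^\alpha.$$

Suppose next that $\eta<1/4$, so that $\gamma>1/2$. A point with $q_x\le\rho$ contributes at most $3(\rho-q_x)$. This is at most $3q\mu/2$, plus an additional $3\pi$ if the point was seen. A point with $q_x>\rho$ has label $1$ and contributes at most $q(q/\rho)^\alpha\le2q\mu^{-\alpha}$. There are at most $\mu M$ such points. Hence

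$$\begin{aligned}\Sigma&\le\tfrac32q\mu M+3\pi\min(m,M)+2q\mu^{1-\alpha}M\\&\le\left(\tfrac72qm_+^{1-\alpha}+3\pi m^{1-\alpha}\right)M^\alpha\le38\pi\theta^{-\alpha}m^{1-\alpha}M^\alpha.\end{aligned}$$

In both cases, $\Sigma=O(\epsilon\gamma^2(\epsilon z)^{-\alpha}m^{1-\alpha}M^\alpha)$. Since

$$m_0^{1-\alpha}=\frac{(\epsilon z)^\alpha p\Lambda}{\epsilon\gamma^2},$$

we get $\Sigma=O(a^{1-\alpha}\Lambda k)$. A sufficiently small $a$ proves (5), for all $M$ at once.

*Choosing the decoys.* For a labeled sequence $T$ of length $M$, let $\tau(T)$ be the least integer such that

$$\mathcal R_M\{h:\operatorname{dis}(h,T)\le\tau(T)\}\ge e^{-b}.$$

Draw $\lceil e^{2b}\rceil\le e^{3b}$ independent decoys from $\mathcal R_M$. The probability that some $T$ has no decoy with at most $\tau(T)$ disagreements is at most $(2N)^M\exp(-e^b)$. This is less than $1/3$, because $\ln N=O(p)$ and $e^b\ge Me^{p/200}$ for large $p$.

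If $\Lambda\le7$, there are at most $2^{k/4}$ decoys. This covers the length-based case, and bounds the VC dimension as well.

If $\Lambda>7$, then $4\rho\le32e^{1-\Lambda}\le e^{-\Lambda/4}$. Put $v=\lceil k/8\rceil$ and fix $2v$ points. The expected number of decoys containing at least $v$ of them is at most

$$e^{3b}(4\rho)^v\le e^{\Lambda k(3/200-1/32)}\le1/e.$$

Shattering these points requires at least $2^v$ such decoys, which has probability at most $e^{-2^v}$. For large $p$ we have $N^{2v}e^{-2^v}<1/3$.

We can therefore fix, for every $M$ and independently of $c$, a family of decoys of complexity at most $k/4+2$ that attains $\tau(T)$ or fewer disagreements on every $T$ of length $M$.

*The oracle.* Let a uniformly random secret string of $n$ bits denote $c$. Give the decoys fixed names longer than $n$, and let all remaining strings denote $\emptyset$. Thus $H_n=\{c,\emptyset\}$.

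On a query of length $M$, let $A$ return the best of $\emptyset$ and the decoys for $M$, with fixed tie-breaking and with the empty string naming $\emptyset$. The only exception is when $c$ is strictly better, in which case $A$ returns the secret string. Condition 1 holds. Condition 2 holds because $k/4+4\le k$.

Consider the *blind run* of the learner, in which $A$ never makes this exception and all strings of length at most $n$ denote $\emptyset$. Stop it after $2^{\alpha p/800}$ calls. Its calls and output depend only on $S$ and its coins. The real run agrees with it unless the blind run asks about the secret string or makes a query $T$ with $\operatorname{dis}(c,T)<\tau(T)$. Given a typical $S$ and the coins, (5) bounds the probability of this by

$$2^{\alpha p/800}\left(2^{-n}+e^{-\alpha p/800}\right)\le0.01.$$

Under the same conditioning, the blind output errs independently on each unseen point with probability at least $4\epsilon$. There are at least $N/2$ such points. Its error is therefore at most $\epsilon$ with probability at most $e^{-\epsilon N/4}\le0.01$.

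The real run succeeds with probability at most $0.11+0.01+0.01<1-\delta$. Some fixed target and secret string thus defeat the learner. □

### Average-case Occam algorithms

Algorithm B gives $A$ samples whose noise is not uniform. With more examples, we can give it only samples with classification noise. Restoring uniform noise by randomized relabeling is an idea of Kalai and Servedio [KS05].

**Theorem 3.** *Let $L=\lceil\log_2(2/\epsilon)\rceil$. If $H$ has an average-case Occam algorithm, then $H$ is learnable in polynomial time under classification noise of unknown rate $\eta\le\eta_b$ from*

$$O\left(\left(m_0+\frac{p^\beta L^{\beta+2}}\epsilon\right)\ln\frac2\delta\right)$$

*examples.*

Theorem 2 applies here too. For constant $\delta$, the bound is therefore optimal when $z^{\beta-1}\ge L^{\beta+2}$, and is always within a polylogarithmic factor of optimal in the range of that theorem.

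*Proof.* We first record a selection rule. At constant noise rate $(1-\gamma')/2$, the mean difference in the proof of Lemma 1 is exactly $\gamma'u$. Suppose that one of $k$ fixed hypotheses has error at most $\nu$. The two-sided estimate in that proof shows that minimizing disagreements on $O((\ln k+t)/(\nu\gamma'^2))$ fresh examples selects error at most $3\nu$, except with probability $e^{-t}/2$.

Given a sample, split half of it into $\lceil3t\rceil$ parts, run $A$ on each, and select with the other half. By Lemma 1, each sufficiently large part gives error at most $\nu/3$ with probability at least $1/2$. We obtain a procedure, which need not know $\nu$, with the following property.

> (∗) Given at least a sufficiently large constant times $t\,(p\Lambda(1/\nu)/(\nu\gamma'^2))^\beta$ examples, with constant noise rate at most $(1-\gamma')/2$, it reaches error $\nu$ with probability at least $1-e^{-t}$.

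This settles the case $\eta_b>1/16$ or $\epsilon>1/32$. Otherwise we again start from error $1/32$ and halve it repeatedly. Assume for now that $\eta$ is known, and let $g,E,r,\kappa$ be as in Lemma 3.

*The filter.* Suppose an action is taken with probability

$$\frac{(1-\eta)s_1-\eta s_0}{1-2\eta}\quad\text{if }y\ne g(x),\qquad\frac{(1-\eta)s_0-\eta s_1}{1-2\eta}\quad\text{if }y=g(x).$$

Given $x$, it then occurs with probability $s_1$ on $E$ and $s_0$ outside $E$.

Fix a region $R$ and $w\in[2\kappa,1/2]$. For $x\in R$, emit $(x,1-g(x))$ using $(s_1,s_0)=(3/8,w/4)$, or emit $(x,g(x))$ using $(s_1,s_0)=(1/8,3w/4)$. Discard the example in all other cases. Since $\eta\le1/16$ and $w\ge2\eta$, the two probabilities are nonnegative and sum to at most $1$ for either value of $y$.

The emitted examples have noise rate exactly $1/4$. Their instances are weighted by $1/2$ on $R\cap E$ and by $w$ on $R\setminus E$.

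*The halving step.* Start with $R_0=X$. For $i=0,\dots,L$, filter fresh examples using $R_i$ and $w_i=\min(2^{i+1}\kappa,1/2)$. Apply (∗) to obtain $h_i$, and put $R_{i+1}=R_i\cap(h_i\triangle g)$. With $\xi_0=1/16$ and $\xi_i=1/(16L)$ for $i\ge1$, we require

$$\tfrac12P\big(E\cap(R_i\setminus R_{i+1})\big)+w_iP(R_{i+1}\setminus E)\le\xi_ir.\tag{6}$$

Since $w_L=1/2$, these inequalities show that $g\triangle R_{L+1}$ has error at most $2r\sum_i\xi_i+2\xi_Lr<r/2$.

The emission probability in round $i$ is $Z_i=\frac12P(R_i\cap E)+w_iP(R_i\setminus E)$. The left side of (6) equals $Z_i$ times the error of $h_i$ on the emitted distribution. If $Z_i\le\xi_ir$, then (6) is automatic. Otherwise, by (∗) and a Chernoff bound,

$$O\left(\frac t{Z_i}\left(\frac{pZ_i}{\xi_ir}\,\Lambda\!\left(\frac{Z_i}{\xi_ir}\right)\right)^\beta\right)$$

unfiltered examples ensure (6), except with probability $2e^{-t}$. This expression is nondecreasing in $Z_i$, so we may use upper bounds on $Z_i$. We have $Z_0\le3\kappa$. For $i\ge1$, the preceding instance of (6) gives $Z_i\le r/2+2\xi_{i-1}r\le r$.

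Round $0$ thus costs $O(tz_r^{\beta-1}(p\Lambda(z_r))^\beta/r)$ examples, and each later round costs $O(t(pL\ln L)^\beta/r)$. At the stage $r=2^j\epsilon$, take $t=j+O(1)$ in round $0$ and $t=O(\ln L)$ in the other rounds. Summing, we reach error $\epsilon$ with probability at least $0.9$ from

$$m'=O(m_0+p^\beta L^{\beta+2}/\epsilon)$$

examples.

*Unknown noise rate.* Run this procedure on the same sample for every multiple of $1/(10m')$ in $[0,\eta_b]$ as the assumed rate. For one of these rates, the assumed and actual sample distributions are within total variation distance $0.1$. Some output therefore has error at most $\epsilon$ with probability at least $0.8$.

Repeat on $O(\ln(2/\delta))$ independent samples and select among all outputs. Selection costs $O((\ln m'+\ln(2/\delta))/\epsilon)$ examples, which is within the bound because $\ln m'=O(\ln p+L)$. The selected error is at most $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

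### Application: arbitrary noise-tolerant learners

Without noise, every polynomially learnable class is efficiently learnable with sample size nearly linear in $1/\epsilon$ [Sch90]. We obtain a counterpart with noise.

**Corollary 1.** *If $H$ is polynomially learnable with classification noise, then it is learnable in polynomial time from*

$$\frac{\ln(2/\delta)}\epsilon\cdot\operatorname{poly}\left(n,\ \frac1{1-2\eta_b},\ 1+\frac{\eta_b}\epsilon,\ \ln\frac2\epsilon\right)$$

*examples.*

*Proof.* For some polynomial $p$ and constant $\beta\ge1$, the given learner reaches error $\nu$ with probability $1/2$ from $(p(n)/(\nu\gamma'^2))^\beta$ examples. Run it on each part of a sample with the smallest $\nu$ that the part permits, and select as above. This gives (∗), which is the only property of $A$ used in the rest of the proof of Theorem 3. □

## 5 Concluding Remarks

For every fixed $0<\alpha<1$, we have determined up to constant factors the sample size of efficient black-box learning with a noise-tolerant Occam algorithm, under both measures of complexity. Repeated calls reduce the leading term of the one-call bound by the factor $(\epsilon+\eta_b)^{\alpha/(1-\alpha)}$. In the dimension-based case they also replace $\ln(1/\epsilon)$ by $\ln(2+\eta_b/\epsilon)$.

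Theorem 2 concerns black-box learners, and particular classes may admit better algorithms. Can the same lower bound be proved for an explicit class under a standard complexity assumption? It also remains open whether the additional logarithmic factors in Theorem 3 are necessary.
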